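# Temporal-difference learning finds optimal low-rank successor representations without reversibility

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the forward-backward temporal-difference (TD) rule of Blier, Tallec and Ollivier, which learns a rank-$d$ factorization of the successor representation from one-step transitions. Its rest points are known to be truncated singular value decompositions, but the rule is not a gradient method, and its convergence has been open. We prove that, with covariance-normalized steps, its mean dynamics converge to a *best* rank-$d$ approximation from almost every initialization. The chain need not be reversible, and no singular value gap is assumed. On a single trajectory, the stochastic rule has the same limit set when its steps are small enough, and a balanced variant converges almost surely without this restriction. An example shows that covariance normalization cannot in general be dropped.

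## 1 Introduction and Problem Formulation

Consider a Markov chain with kernel $P$, stationary law $\rho$ and discount $\gamma\in[0,1)$, and the task of compressing its successor density [7]:

$$
\underset{F,B:\,\mathcal S\to\mathbb R^d}{\text{minimize}}\quad \mathbb E_{(s,\tilde s)\sim\rho\otimes\rho}\big(F(s)^\top B(\tilde s)-m(s,\tilde s)\big)^2,\qquad m(s,\tilde s):=\sum_{t\ge0}\gamma^t\frac{P^t(s,\tilde s)}{\rho(\tilde s)}. \tag{1}
$$

A solution predicts the value function of any reward $R$ as $F(s)^\top\mathbb E_\rho[BR]$, with no further learning. Such *forward-backward* representations are a basic tool in zero-shot reinforcement learning [21, 22].

The learner observes transitions, not entries of $m$. Blier, Tallec and Ollivier [5] therefore derived TD updates for each factor from the forward and backward Bellman equations. Applying the forward update to both factors does not solve (1) in general, because its rest points are tied to invariant subspaces of $P$ [5, 11]. The mixed rule, called fb-FB in [5], applies the forward update to $F$ and the backward update to $B$. Its rest points are the critical points of (1). However, TD with a nonlinear model can diverge even on-policy [23], and the model here is bilinear. This leaves open whether the mixed rule converges on a non-reversible chain and, if so, to which critical point.

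*Contributions:* We settle this question for tabular and linear factors with covariance-normalized steps. *The mean dynamics always converge, and their limit is a global optimum for almost every initialization.* We then prove convergence, with a rate, for the algorithm that processes one transition at a time. It uses a single timescale, and no projection, target network or injected noise. The policy is fixed throughout. The rates are asymptotic: we do not bound the time spent near saddle points.

**Related work.** Existing analyses of TD with learned features largely rely on symmetry. For reversible chains, TD is a gradient method [13]. This is used for successor states in [5] and for representation dynamics in [20], and is relaxed to sufficiently reversible chains in [6]. The paper [11] shows that Monte Carlo learning selects singular subspaces, whereas ordinary bootstrapping selects invariant ones. Forward and backward predictions are also paired in [19], which proves monotonicity of a spectral objective for the one-step kernel. Low-rank guarantees for general chains are obtained in [3, 9] by computing SVDs explicitly, and [2] studies how temporal abstraction changes the spectrum to be approximated. To our knowledge, no single-timescale TD rule on the factors was known to converge to a solution of (1) for general chains.

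Our analysis draws on the geometry of matrix factorization [4, 25]. The balancing regularizer is from [24], and we use it with stacked factors as in the landscape analysis of [16]. For gradient flow, the regularizer is unnecessary because the imbalance of the factors is conserved [8]. TD breaks this conservation law, and Lemma 3.3 replaces it. The stochastic analysis combines the perturbed-state method [10] with Łojasiewicz arguments [1, 18]. We avoid saddle points through random initialization, in the spirit of [15], so the sampling noise need not excite unstable directions as it must in [17].

### 1.1 Assumptions and Definitions

Let $\phi:\mathcal S\to\mathbb R^n$ be a bounded feature map with $C:=\mathbb E_\rho[\phi\phi^\top]\succ0$. Fix $1\le d\le n$, and write $F(s)=U^\top\phi(s)$ and $B(s)=V^\top\phi(s)$ with $U,V\in\mathbb R^{n\times d}$. For a stream of transitions $(s_t,s_t')_{t\ge0}$, put

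$$
C_t=\phi(s_t)\phi(s_t)^\top,\qquad A_t=\phi(s_t)\big(\phi(s_t)-\gamma\phi(s_t')\big)^\top,\qquad \hat C_t=\frac1{t+1}\Big(I+\sum_{j\le t}C_j\Big).
$$

Let $A=\mathbb E[\phi(s)(\phi(s)-\gamma\phi(s'))^\top]$, where $s\sim\rho$ and $s'\sim P(s,\cdot)$. Unmarked norms are Euclidean or Frobenius.

**Assumption 1.1.** Almost surely, for every $\varepsilon>0$,

$$
\Big\|\sum_{j<t}(C_j-C)\Big\|+\Big\|\sum_{j<t}(A_j-A)\Big\|=O(t^{1/2+\varepsilon}).
$$

By the law of the iterated logarithm, this holds for one trajectory of any irreducible finite chain, from any initial state. It also holds for i.i.d. stationary transitions on any state space.

**Definition 1.2 (Forward-backward TD).** Fix $\lambda\ge0$. At time $t$, set $\Sigma_F=U^\top\hat C_tU$ and $\Sigma_B=V^\top\hat C_tV$, and update simultaneously

$$
\begin{aligned}
U&\leftarrow U+\eta_t\,\omega\,\hat C_t^{-1}\Big(C_tV-A_tU\big[(1-\lambda)\Sigma_B+\lambda\Sigma_F\big]\Big),\\
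V&\leftarrow V+\eta_t\,\omega\,\hat C_t^{-1}\Big(C_tU-A_t^\top V\big[(1-\lambda)\Sigma_F+\lambda\Sigma_B\big]\Big).
\end{aligned}\tag{2}
$$

The steps are *undamped* if $\omega=1$, and *damped* if $\omega=(1+\|U\|^2+\|V\|^2)^{-1}$.

With $\lambda=0$ and $\omega=1$, this is the mixed rule of [5], preconditioned by $\hat C_t^{-1}$. The choice $\lambda=\frac12$ replaces both Gram matrices by their average.

For the analysis, replace $(\phi,U,V)$ by $(C^{-1/2}\phi,C^{1/2}U,C^{1/2}V)$. This preserves $F$, $B$ and the form of (2). It changes only the initial term of $\hat C_t$ and the Euclidean norm in $\omega$, and neither change affects the proofs. **We therefore assume $C=I$ until Section 4.** The following property is standard [23].

**Proposition 1.3.** *We have $\|A\|_{\rm op}\le2$ and $x^\top Ax\ge(1-\gamma)\|x\|^2$ for all $x$.*

*Proof.* Write $A=I-\gamma P_\phi$, where $P_\phi=\mathbb E[\phi(s)\phi(s')^\top]$. Both $s$ and $s'$ have law $\rho$, so Cauchy–Schwarz gives $|x^\top P_\phi y|\le\|x\|\|y\|$. ∎

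Let $M=A^{-1}$, with singular values $\sigma_1\ge\dots\ge\sigma_n>0$, and put $\sigma_{n+1}=0$. The kernel $m_\phi(s,\tilde s)=\phi(s)^\top M\phi(\tilde s)$ is the TD solution for the successor density. It equals $m$ for tabular features. With $m_\phi$ in place of $m$, the objective (1) is $\|M-UV^\top\|^2$, and its excess over the minimum is

$$
\mathcal E(U,V)=\|M-UV^\top\|^2-\sum_{i>d}\sigma_i^2.
$$

### 1.2 Problem Re-formulation

Stack the factors and the two Bellman matrices:

$$
W=\begin{bmatrix}U\\V\end{bmatrix},\qquad \mathbf A=\begin{bmatrix}A&0\\0&A^\top\end{bmatrix}.
$$

Define

$$
f(W)=\tfrac12\|M-UV^\top\|^2,\qquad g(W)=\tfrac\lambda4\|U^\top U-V^\top V\|^2,\qquad\Phi=f+g.
$$

Every matrix of rank at most $d$ has factors with $U^\top U=V^\top V$. Hence $\Phi^\star:=\min\Phi=\min f$, and $\mathcal E\le2(\Phi-\Phi^\star)$.

Replacing $(\hat C_t,C_t,A_t)$ by $(I,I,A)$ in (2), with $\omega=1$, gives the mean dynamics

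$$
\dot U=V-AU\big[(1-\lambda)V^\top V+\lambda U^\top U\big],\qquad
\dot V=U-A^\top V\big[(1-\lambda)U^\top U+\lambda V^\top V\big].
$$

Since $AM=A^\top M^\top=I$, these equations read

$$
\dot W=-\mathbf A\nabla\Phi(W),\qquad\text{and so}\qquad\dot\Phi\le-(1-\gamma)\|\nabla\Phi\|^2. \tag{3}
$$

Multiplication by $\mathbf A$ removes the unobserved matrix $M$ from the gradient and preserves descent. Descent alone does not give convergence. For $\lambda=0$, the sublevel sets of $\Phi$ are unbounded, and $U^\top U-V^\top V$ can drift.

## 2 Main Results

Our first theorem concerns the mean dynamics.

**Theorem 2.1.** *For every $\lambda\ge0$, every solution of (3) exists for all positive times and converges to a critical point of $\Phi$. For Lebesgue-almost every initialization, the limit minimizes $\Phi$. In that case $UV^\top$ converges to a best rank-$d$ approximation of $M$, and $\mathcal E$ decays exponentially.*

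The second concerns the algorithm itself.

**Theorem 2.2.** *Suppose Assumption 1.1 holds, and that $W_0$ has a density and is independent of the stream. Let $\lambda\ge0$ and $\eta_t=c(t+t_0)^{-a}$, where $a\in(3/4,1)$ and $t_0$ is a positive integer. For every $c>0$ outside a countable set, the following statements hold almost surely.*

1. *For every $t_0$ and either choice of $\omega$, if the iterates of (2) are bounded, then they converge to a minimizer of $\Phi$, and $\mathcal E(U_t,V_t)=O(t^{1-2a+\varepsilon})$ for every $\varepsilon>0$.*
2. *If $\lambda>0$ and the steps are damped, the iterates are bounded for every $t_0$.*
3. *For either choice of $\omega$, and including $\lambda=0$, the iterates are bounded for all $t_0$ above a finite random threshold.*

Thus the balanced, damped rule succeeds with probability one. The unregularized, undamped rule succeeds with probability tending to one as $t_0\to\infty$. The rate approaches $1/t$ as $a\to1$. The excluded values of $c$ only serve to rule out an exactly singular update.

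**Corollary 2.3.** *Let $(F,B)$ be an optimal limit in either theorem. For $R\in L^2(\rho)$, let $v_R=\phi^\top M\,\mathbb E_\rho[\phi R]$ be its TD value function. Then, for all $R$,*

$$
\big\|F^\top\mathbb E_\rho[BR]-v_R\big\|_{L^2(\rho)}\le\sigma_{d+1}\|R\|_{L^2(\rho)}.
$$

*No rank-$d$ linear map from rewards to values achieves a smaller constant.*

*Proof.* The features are orthonormal in $L^2(\rho)$. By Eckart–Young, the limit $UV^\top$ is a leading truncated SVD of $M$, and its operator-norm error $\sigma_{d+1}$ is the smallest possible. ∎

We record three special cases and extensions.

**Remark 1 (Tabular learning).** With one-hot features, $\hat C_t^{-1}$ divides the step at each state by its empirical visit frequency. The algorithm stores $O(|\mathcal S|d)$ numbers and needs no knowledge of $\rho$. Its limit solves (1) exactly, and $v_R$ is the true value function.

**Remark 2 (Non-stationary sampling laws).** Stationarity of $\rho$ is used only to obtain $A+A^\top\succ0$. This also holds for a discounted occupancy measure, where $\gamma\rho P\le\rho$ gives $\|\gamma P_\phi\|_{\rm op}\le\sqrt\gamma$.

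**Remark 3 (Shifted successor densities).** The sum in (1) is sometimes shifted by one step, as in [22]. To learn that target, replace $C_t$ by $\phi(s_t)\phi(s_t')^\top$ in the first line of (2), and by its transpose in the second. Since $P_\phi$ commutes with $A$, equation (3) holds with $M=A^{-1}P_\phi$. Suppose Assumption 1.1 also covers these new terms. The proofs then apply unchanged if $P_\phi$ is invertible. Otherwise they still give convergence for $\lambda>0$, without the rates.

## 3 Proof of Main Results

We begin by showing that suboptimal critical points are linearly unstable, although $\mathbf A$ is not symmetric. We then bound the trajectories and apply one convergence lemma to both the flow and the algorithm. The letters $k,K$ denote positive constants that may change between lines. In Section 3.4 they may depend on the realized stream.

### 3.1 Derivatives of $f$ and $g$

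Write $X=UV^\top$, $E=M-X$ and $\Delta=U^\top U-V^\top V$. Then

$$
\nabla f=-\begin{bmatrix}EV\\E^\top U\end{bmatrix},\qquad\nabla g=\lambda\begin{bmatrix}U\Delta\\-V\Delta\end{bmatrix}.
$$

Because $\Delta$ is symmetric, $\langle EV,U\Delta\rangle=\langle E^\top U,V\Delta\rangle$. The gradients are therefore orthogonal:

$$
\|\nabla\Phi\|^2=\|\nabla f\|^2+\|\nabla g\|^2. \tag{4}
$$

At a point where $g=0$, the Hessian in a direction $Z$ with blocks $Z_U,Z_V$ is

$$
\begin{aligned}
\nabla^2\Phi[Z,Z]={}&\|Z_UV^\top+UZ_V^\top\|^2-2\langle E,Z_UZ_V^\top\rangle\\
&+\tfrac\lambda2\|U^\top Z_U+Z_U^\top U-V^\top Z_V-Z_V^\top V\|^2.
\end{aligned}\tag{5}
$$

### 3.2 Optimality and stability conditions

The next fact is known [4, 25]. We include a proof that covers every $\lambda\ge0$.

**Lemma 3.1.** *At a critical point that does not minimize $\Phi$, the Hessian has a negative eigenvalue.*

*Proof.* By (4), $EV=0$, $E^\top U=0$ and $4g=\langle\nabla g,W\rangle=0$. Thus $X$ and $E$ have orthogonal row spaces and orthogonal column spaces, and their nonzero singular values together are those of $M$. Since $X$ is not optimal, $e:=\|E\|_{\rm op}>\sigma_d(X)$.

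Choose unit vectors $p,q$ with $Eq=ep$ and $E^\top p=eq$. Then $U^\top p=V^\top q=0$. For $Z_U=px^\top$ and $Z_V=qy^\top$, formula (5) becomes

$$
\|Vx\|^2+\|Uy\|^2-2e\,x^\top y.
$$

If $Vx=0$ for some $x\ne0$, this is negative when $y$ is a small positive multiple of $x$. The case where $U$ has a kernel is symmetric.

Otherwise $\sigma:=\sigma_d(X)>0$. Choose unit vectors $u,v$ with $Xv=\sigma u$ and $X^\top u=\sigma v$. Taking $x=U^\top u$ and $y=V^\top v$ gives $2\sigma^2-2e\sigma<0$. ∎

**Lemma 3.2.** *At such a point, the Jacobian $-\mathbf A\nabla^2\Phi$ has an eigenvalue with positive real part.*

*Proof.* This is an instance of the inertia theorem [14]. Identify the parameter space with $\mathbb R^{2nd}$. Write $\nabla^2\Phi=O\Lambda O^\top$, where $O^\top O=I$ and $\Lambda$ is diagonal and invertible. The nonzero eigenvalues of $\mathbf A\nabla^2\Phi$ are those of $O^\top\mathbf AO\Lambda$.

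For $u\in[0,1]$, the matrix $T_u=(1-u)I+uO^\top\mathbf AO$ has positive definite symmetric part. If $T_u\Lambda z=i\beta z$ with $\beta$ real, then $(\Lambda z)^*T_u(\Lambda z)=i\beta z^*\Lambda z$ has zero real part, so $z=0$. Hence no eigenvalue of $T_u\Lambda$ crosses the imaginary axis. By Lemma 3.1 there is one in the open left half-plane at $u=0$, and thus also at $u=1$. ∎

### 3.3 Proof of Theorem 2.1

We use two lemmas, proved in Sections 3.3.1 and 3.3.2. The first is a gradient inequality that holds however unbalanced the factors are. Define the finite set

$$
\mathcal V=\Big\{\tfrac12\sum_{i\in\mathcal I}\sigma_i^2:\ \mathcal I\subseteq\{1,\dots,n\}\Big\}.
$$

**Lemma 3.3.** *For every $\ell>0$ there is a constant $K$ such that, whenever $f(W)\le\ell$,*

$$
\operatorname{dist}(f(W),\mathcal V)^{1/2}\le K(1+\|W\|)\,\|\nabla f(W)\|.
$$

For the second lemma, fix $0<b\le a<1$ with $a+b>1$. Let $\eta_t=c(t+t_0)^{-a}$ and $\zeta_t=(t+1)^{-b}$. Let $G=-\omega\mathbf A\nabla\Phi$, where $\omega$ is a smooth positive function. We say that $C^1$ maps $\Psi_t$ *track* $G$ if both conditions below hold.

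- **(T1)** The preimage of a Lebesgue-null set under each $\Psi_t$ is null.
- **(T2)** There are maps $r_t,\xi_t$, with $C^1$ norms $O(\zeta_t)$ on every ball, such that $\Theta_t:=\mathrm{id}+r_t$ satisfies

$$
\Theta_{t+1}\circ\Psi_t=\Theta_t+\eta_t(G\circ\Theta_t+\xi_t). \tag{6}
$$

**Lemma 3.4.** *Suppose the maps $\Psi_t$ track $G$, and let $W_{t+1}=\Psi_t(W_t)$. Every bounded orbit converges to a critical point of $\Phi$. The set of $W_0$ whose orbit converges to a point that is not a minimizer is null.*

**Bounding the trajectory for $\lambda>0$.** The quartic part of $\Phi$ satisfies

$$
\tfrac12\|UV^\top\|^2+\tfrac\lambda4\|\Delta\|^2\ge\tfrac{\min(1,2\lambda)}8\|W^\top W\|^2\ge k\|W\|^4. \tag{7}
$$

Thus $\Phi$ is coercive, and (3) bounds the solution.

**Bounding the trajectory for $\lambda=0$.** Along a nonconstant solution, $f$ is strictly decreasing, so it lies in $\mathcal V$ at only finitely many times. At all other times, Lemma 3.3 and (3) give

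$$
\frac{d}{dt}\log(1+\|W\|)\le\frac{2\|\nabla f\|^2}{(1+\|W\|)\|\nabla f\|}\le K\,\frac{-\dot f}{\operatorname{dist}(f,\mathcal V)^{1/2}}.
$$

The integral of the right side is at most $K\int_0^{f(W(0))}\operatorname{dist}(v,\mathcal V)^{-1/2}\,dv$, which is finite. In both cases, therefore, the solution is bounded and exists for all positive times.

**Identifying the limit.** Take $\omega=1$ and $a=b=0.8$, and let $\Psi_t$ be the time-$\eta_t$ map of (3). It is a diffeomorphism onto its image, so (T1) holds. Condition (T2) holds with $r_t=0$ and $\xi_t=O(\eta_t)$. A bounded solution moves by $O(\eta_t)$ between sampling times. Lemma 3.4 now gives convergence, and optimality of the limit for almost every initialization.

**The rate.** Near a minimizer, $\operatorname{dist}(f,\mathcal V)=f-\Phi^\star$, so Lemma 3.3 gives $f-\Phi^\star\le K\|\nabla f\|^2$. A minimizer has $\operatorname{rank}X=d$. Hence $W^\top W\succeq kI$ nearby, and $\|\nabla g\|^2=\lambda^2\operatorname{tr}(\Delta W^\top W\Delta)$ yields $g\le K\|\nabla g\|^2$. By (4),

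$$
\Phi-\Phi^\star\le K\|\nabla\Phi\|^2\quad\text{near every minimizer}. \tag{8}
$$

Together with (3), this proves exponential decay. ∎

#### 3.3.1 Proof of Lemma 3.3

Let $\epsilon=(1+\|W\|)\|\nabla f\|$. The claim is immediate if $\epsilon\ge1$, so assume $\epsilon<1$. The product $X$ is bounded in terms of $M$ and $\ell$, and all implied constants below depend only on these two quantities.

**The product is close to a partial SVD.** We have $\|EX^\top\|\le\epsilon$ and $\|E^\top X\|\le\epsilon$. Put $Q=M^{-1}X$, $S=QQ^\top$ and $N=M^\top M$. From $EX^\top=M(I-Q)Q^\top M^\top$ we obtain

$$
Q=S+O(\epsilon),\qquad S^2=S+O(\epsilon).
$$

From $E^\top X=(I-Q^\top)NQ$ we obtain $NS=SNS+O(\epsilon)$. Subtracting the transpose gives $NS-SN=O(\epsilon)$.

Let $\Pi_i$ be the spectral projectors of $N$ for its distinct eigenvalues $\nu_i$. Since

$$
(\nu_i-\nu_j)\Pi_iS\Pi_j=\Pi_i(NS-SN)\Pi_j,
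$$

the symmetric matrix $S'=\sum_i\Pi_iS\Pi_i$ equals $S+O(\epsilon)$. It commutes with $N$ and satisfies $S'^2-S'=O(\epsilon)$.

Round each eigenvalue of $S'$ to the nearer of $0$ and $1$, sending ties to $0$. Because $\min(|x|,|1-x|)\le2|x-x^2|$, the result is an orthogonal projector $\Pi=Q+O(\epsilon)$ that commutes with $N$. Set $X_0=M\Pi$ and $E_0=M-X_0$. Then

$$
X=X_0+O(\epsilon),\qquad E_0X_0^\top=E_0^\top X_0=0,\qquad E_0M^{-1}E_0=E_0,\qquad\tfrac12\|E_0\|^2\in\mathcal V. \tag{9}
$$

**The values agree to second order.** The first relation in (9) gives only an $O(\epsilon)$ error in $f$. To cancel the linear term, consider the cubic polynomial

$$
h(X)=\big\langle(M-X)M^{-1}(M-X),\,X\big\rangle.
$$

At our point,

$$
|h(X)|=\big|\operatorname{tr}\big((E^\top U)^\top M^{-1}(EV)\big)\big|\le\|M^{-1}\|_{\rm op}\|\nabla f\|^2=O(\epsilon^2).
$$

By (9), $h(X_0)=0$ and

$$
\nabla h(X_0)=E_0M^{-1}E_0-X_0E_0^\top M^{-\top}-M^{-\top}E_0^\top X_0=E_0.
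$$

Thus $X_0$ is a critical point of $\frac12\|M-X\|^2+h(X)$ on the whole matrix space. Taylor's theorem gives

$$
f(W)+h(X)=\tfrac12\|E_0\|^2+O(\epsilon^2).
$$

Hence $\operatorname{dist}(f(W),\mathcal V)=O(\epsilon^2)$. ∎

#### 3.3.2 Proof of Lemma 3.4

Put $Y_t=\Theta_t(W_t)$. By (6),

$$
Y_{t+1}=Y_t+\eta_t\big(G(Y_t)+\xi_t(W_t)\big). \tag{10}
$$

On a bounded orbit, $Y_t-W_t=O(\zeta_t)$.

**Convergence of bounded orbits.** Let $p_t=\|\nabla\Phi(Y_t)\|$. On bounded sets, $\langle\nabla\Phi,G\rangle\le-k\|\nabla\Phi\|^2$ and $\|G\|\le K\|\nabla\Phi\|$. Once $\eta_t$ is small, Taylor's theorem and Young's inequality give

$$
\Phi(Y_{t+1})\le\Phi(Y_t)-k\eta_tp_t^2+K_1\eta_t\zeta_t^2. \tag{11}
$$

Define $\tau_t=2K_1\sum_{j\ge t}\eta_j\zeta_j^2=O(t^{1-a-2b})$. Then $\Phi(Y_t)+\tau_t$ eventually decreases strictly to a limit $v$. Write $D_t=\Phi(Y_t)+\tau_t-v>0$.

We use the Łojasiewicz inequality [12] in its compact-set form. For a polynomial $\Phi$, a closed ball and a value $v$, there are $\theta\in(0,1)$ and $K$ such that

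$$
|\Phi(Y)-v|^\theta\le K\|\nabla\Phi(Y)\|
$$

for all $Y$ in the ball with $\Phi(Y)$ sufficiently close to $v$. The exponent may be increased. Since $a+b>1$, we can take it close enough to $1$ that $\sum_t\eta_t\tau_t^\theta<\infty$.

For large $t$ we now have $D_t^\theta\le K(p_t+\tau_t^\theta)$. Concavity of $x^{1-\theta}$ and (11) imply

$$
D_t^{1-\theta}-D_{t+1}^{1-\theta}\ge k\eta_t\frac{p_t^2}{p_t+\tau_t^\theta}\ge k\eta_t(p_t-\tau_t^\theta).
$$

Consequently,

$$
\|Y_{t+1}-Y_t\|+\eta_tp_t\le K\big(D_t^{1-\theta}-D_{t+1}^{1-\theta}+\eta_t\tau_t^\theta+\eta_t\zeta_t\big). \tag{12}
$$

The right side is summable, so $Y_t$ and $W_t$ converge. The limit is critical because $\sum\eta_tp_t<\infty$ and $\sum\eta_t=\infty$.

**Avoidance of suboptimal limits.** Let $\bar W$ be a critical point that is not a minimizer, and let $J$ be the Jacobian of $G$ there. By Lemma 3.2, there is $\mu>0$ such that $J_\mu=J-\mu I$ has an eigenvalue in the open right half-plane and none on the imaginary axis.

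Split $\delta=\delta_++\delta_-$ along the unstable and stable subspaces of $J_\mu$, and define the quadratic form

$$
q(\delta)=\int_0^\infty\big(\|e^{-uJ_\mu}\delta_+\|^2-\|e^{uJ_\mu}\delta_-\|^2\big)\,du.
$$

It is positive at some vector $z$, and

$$
\langle\nabla q(\delta),J\delta\rangle=2\mu q(\delta)+\|\delta_+\|^2+\|\delta_-\|^2\ge2\mu q(\delta)+\tfrac12\|\delta\|^2. \tag{13}
$$

Take a small closed ball $\mathcal B$ centered at $\bar W$ and any sufficiently large $T$. For $t\ge T$, the map $\Theta_t$ is bi-Lipschitz on $\mathcal B$ with constant $2$. Let $\mathcal K_T$ be the compact set of points whose orbits, started at time $T$, stay in $\mathcal B$.

For two such orbits, let $\delta_t$ be the difference of their corrected iterates $Y_t$. Equation (10) and the $C^1$ bound on $\xi_t$ give

$$
\delta_{t+1}=\delta_t+\eta_t(J\delta_t+u_t),\qquad\|u_t\|\le\nu\|\delta_t\|,
$$

where $\nu$ can be made arbitrarily small through the choice of $\mathcal B$ and $T$. By (13),

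$$
q(\delta_{t+1})\ge(1+2\mu\eta_t)q(\delta_t)+\eta_t\big(\tfrac12-K\nu-K\eta_t\big)\|\delta_t\|^2\ge(1+2\mu\eta_t)q(\delta_t).
$$

If $q(\delta_T)>0$, then $q(\delta_t)\to\infty$, which contradicts boundedness. Hence $\Theta_T(\mathcal K_T)$ meets each line parallel to $z$ at most once, and is null by Fubini's theorem. It follows that $\mathcal K_T$ is null. By (T1), so is its preimage at time zero.

The interiors of countably many such balls cover all suboptimal critical points. An orbit converging to one of these points eventually stays in one of the balls. A countable union over the balls and over $T$ finishes the proof. ∎

### 3.4 Proof of Theorem 2.2

Write (2) as $\Psi_t(W)=W+\eta_tG_t(W)$. Fix $\varepsilon>0$ small enough that $b=a-\frac12-\varepsilon$ satisfies $a+b>1$. This is possible because $a>3/4$.

**Checking (T1).** The map $\Psi_t$ is analytic, and its Jacobian at zero is $I+\eta_t\,DG_t(0)$. For each stream and each $(t,t_0)$, this matrix is singular for at most $2nd$ values of $c$. Only countably many $c$ can therefore make it singular with positive probability. Exclude these values for all $(t,t_0)$.

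Almost surely, each Jacobian determinant is then a nonzero analytic function. Thus $\Psi_t$ is a local diffeomorphism outside a null set, which gives (T1).

**Checking (T2).** Fix a stream satisfying Assumption 1.1. Let $G_t^0$ be $G_t$ with $\hat C_t$ replaced by $I$, and define

$$
e_t=G_t-G_t^0,\qquad r_t=\sum_{j\ge t}\eta_j(G_j^0-G).
$$

Each of these fields is $\omega$ times a polynomial of degree at most three. The coefficients of $G_t$ are bounded in $t$. Since $\hat C_t-I=O((t+1)^{-1/2+\varepsilon})$, those of $e_t$ are $O(\zeta_t)$.

The field $G_t^0$ is linear in $(C_t,A_t)$. Hence $S_t:=\sum_{j<t}(G_j^0-G)$ has coefficients $O(t^{1/2+\varepsilon})$. Summation by parts gives

$$
r_t=-\eta_tS_t+\sum_{j\ge t}(\eta_j-\eta_{j+1})S_{j+1}.
$$

So $r_t$ is well defined, with coefficients $O((t+t_0)^{-b})$. Using $\eta_tG_t=\eta_tG+\eta_te_t+r_t-r_{t+1}$, we obtain (6) with

$$
\xi_t(W)=G(W)-G(\Theta_t(W))+e_t(W)+\int_0^1Dr_{t+1}\big(W+u\eta_tG_t(W)\big)\,G_t(W)\,du. \tag{14}
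$$

Its $C^1$ norm on every ball is $O(\zeta_t)$. All these bounds are uniform in $t_0$.

**Part 1.** By Lemma 3.4 and the independence of $W_0$, a bounded orbit almost surely converges to a minimizer. For $x_t=\Phi(Y_t)-\Phi^\star$, inequalities (8) and (11) eventually give

$$
x_{t+1}\le(1-k\eta_t)x_t+K\eta_t\zeta_t^2.
$$

Since $a<1$, we have $\zeta_t^2-\zeta_{t+1}^2=o(\eta_t\zeta_t^2)$, and induction yields $x_t=O(\zeta_t^2)$.

On bounded sets, smoothness gives $\|\nabla\Phi\|^2\le K(\Phi-\Phi^\star)$. Together with $W_t-Y_t=O(\zeta_t)$, this shows $\Phi(W_t)-\Phi^\star=O(t^{-2b})$. The stated rate follows because $\varepsilon$ is arbitrarily small.

**Part 2.** With damping, $\omega$ times a cubic polynomial has at most linear growth and a bounded derivative. Thus (14) gives the global estimate

$$
\|r_t(W)\|+\|\xi_t(W)\|\le K\zeta_t(1+\|W\|).
$$

In particular, $1+\|W_t\|\le2(1+\|Y_t\|)$ for large $t$.

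By (7) and Euler's identity, there is $R_0\ge1$ such that $k\|Y\|^3\le\|\nabla\Phi(Y)\|\le K\|Y\|^3$ whenever $\|Y\|\ge R_0$. In this region, $\langle\nabla\Phi,G\rangle\le-k\|Y\|^4$. For large $t$ with $\|Y_t\|\ge R_0$, expanding (10) gives

$$
\Phi(Y_{t+1})-\Phi(Y_t)\le\eta_t(-k+K\zeta_t+K\eta_t)\|Y_t\|^4\le0.
$$

If instead $\|Y_t\|<R_0$, then $\Phi(Y_{t+1})\le K$. So $\Phi(Y_t)$ is bounded, and coercivity bounds the iterates.

**Part 3.** The equation $\dot W=G(W)$ is a time change of (3). For almost every $W_0$, its solution $W(\cdot)$ therefore converges to a minimizer $W^\star$. Work in a fixed ball containing the $2$-neighborhood of this solution.

Choose $\delta\in(0,1)$ so that the Łojasiewicz inequality holds with $v=\Phi^\star$ within distance $\delta$ of $W^\star$. With this choice of $v$, the quantity $D_t=\Phi(Y_t)+\tau_t-\Phi^\star$ is automatically positive. For large $t_0$, inequality (12) thus holds as long as $\|Y_t-W^\star\|\le\delta$, with constants independent of $t_0$.

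As $t_0\to\infty$, both $\eta_0$ and $\sup_t\|r_t\|$ on the ball tend to zero. By dominated convergence, so do

$$
\tau_0,\qquad\sum_t\eta_t\zeta_t,\qquad\sum_t\eta_t\tau_t^\theta.
$$

Fix a horizon $u$, and let $T$ be the first index with $\sum_{t<T}\eta_t\ge u$. Equation (10) is an Euler scheme whose mesh and total perturbation tend to zero. By Grönwall's inequality, the iterates stay in the ball through time $T$, and $Y_T\to W(u)$.

Choose $u$, and then $t_0$, so large that, with the constant $K$ of (12),

$$
\|Y_T-W^\star\|+K\Big(D_T^{1-\theta}+\sum_t\eta_t(\tau_t^\theta+\zeta_t)\Big)<\delta.
$$

Summing (12) shows by induction that $Y_t$ stays within distance $\delta$ of $W^\star$ for all $t\ge T$. Since the steps and the corrections $r_t$ are uniformly small, $W_t$ stays in the ball as well. ∎

## 4 What About Unnormalized Steps?

Ordinary on-policy linear TD converges however its features are scaled [23]. One might therefore expect the factor $\hat C_t^{-1}$ in (2) to be a convenience. We show that removing it can destabilize the optimum, even when the features represent every function.

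Let $\Gamma$ denote the covariance of the original features. Without the preconditioner, the mean dynamics in whitened coordinates are

$$
\dot U=-\Gamma A\,\nabla_U\Phi,\qquad\dot V=-\Gamma A^\top\nabla_V\Phi. \tag{15}
$$

The rest points are unchanged, but $\Gamma A$ need not have a positive definite symmetric part.

**Theorem 4.1.** *There is a chain on $16$ states, with a complete feature basis, $\gamma=0.9$ and $d=3$, for which every optimal factorization with $U^\top U=V^\top V$ is a linearly unstable rest point of (15), for every $\lambda\ge0$. In particular, for $\lambda>0$, every minimizer of $\Phi$ is unstable.*

*Proof.* Take the cycle $s'=s+1\pmod{16}$, with uniform $\rho$. Use the real orthonormal Fourier basis, but multiply the feature $\sqrt2\cos(\pi s/4)$ by $10$.

In whitened coordinates, $A$ is block diagonal. Its singular value at frequency $j$ is $|1-\gamma e^{i\pi j/8}|$, which increases strictly for $j=0,\dots,8$. The best rank-$3$ approximation of $M$ is therefore unique and supported on frequencies $0$ and $1$, and

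$$
\sigma_3=\big(1.81-1.8\cos(\pi/8)\big)^{-1/2}.
$$

Balanced factorizations differ by right multiplication by an orthogonal matrix, which is a symmetry of (15). We may thus assume $U^\top U=V^\top V=\operatorname{diag}(\sigma_1,\sigma_2,\sigma_3)$.

On the frequency-$2$ plane, $\Gamma$ acts as $\Gamma_2=\operatorname{diag}(100,1)$. The matrix $A$ acts as $A_2=\alpha I$ plus a skew-symmetric matrix, where $\alpha=1-0.9\cos(\pi/4)$. Direct evaluation gives $\sigma_3\alpha<0.95$.

Perturb the third columns of $U$ and $V$ by vectors $x,y$ in this plane. The Gram matrices do not change to first order, so the linearization is

$$
\dot x=\Gamma_2(y-\sigma_3A_2x),\qquad\dot y=\Gamma_2(x-\sigma_3A_2^\top y).
$$

Let $L=\operatorname{diag}(1,-1)$. Since $A_2^\top L=LA_2$ and $\Gamma_2L=L\Gamma_2$, the subspace $y=Lx$ is invariant. On it, $\dot x=\Gamma_2(L-\sigma_3A_2)x$, and this matrix has trace

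$$
100(1-\sigma_3\alpha)-(1+\sigma_3\alpha)>5-1.95>0.
$$

It therefore has an eigenvalue with positive real part. ∎

## References

[1] P.-A. Absil, R. Mahony, and B. Andrews. Convergence of the iterates of descent methods for analytic cost functions. *SIAM Journal on Optimization*, 2005.

[2] S. M. B. Azad, J. Hoffmann, I. Nematollahi, H. Zhu, A. Valada, and J. Boedecker. Spectral alignment in forward-backward representations via temporal abstraction. arXiv:2603.20103, 2026.

[3] Y. Bai, S. Zeng, J. Romberg, and T. Doan. Accelerating multi-task temporal difference learning under low-rank representation. arXiv:2503.02030, 2025.

[4] P. Baldi and K. Hornik. Neural networks and principal component analysis: Learning from examples without local minima. *Neural Networks*, 1989.

[5] L. Blier, C. Tallec, and Y. Ollivier. Learning successor states and goal-dependent values: A mathematical viewpoint. arXiv:2101.07123, 2021.

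[6] D. Brandfonbrener and J. Bruna. Geometric insights into the convergence of nonlinear TD learning. *ICLR*, 2020.

[7] P. Dayan. Improving generalization for temporal difference learning: The successor representation. *Neural Computation*, 1993.

[8] S. Du, W. Hu, and J. Lee. Algorithmic regularization in learning deep homogeneous models: Layers are automatically balanced. *NeurIPS*, 2018.

[9] B. Dubail, S. Stojanovic, and A. Proutiere. Shift before you learn: Enabling low-rank representations in reinforcement learning. arXiv:2509.05193, 2025.

[10] H. Kushner and G. Yin. *Stochastic Approximation and Recursive Algorithms and Applications*. Springer, 2003.

[11] C. Le Lan, S. Tu, M. Rowland, A. Harutyunyan, R. Agarwal, M. Bellemare, and W. Dabney. Bootstrapped representations in reinforcement learning. *ICML*, 2023.

[12] S. Łojasiewicz. Une propriété topologique des sous-ensembles analytiques réels. In *Les Équations aux Dérivées Partielles*, CNRS, 1963.

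[13] Y. Ollivier. Approximate temporal difference learning is a gradient descent for reversible policies. arXiv:1805.00869, 2018.

[14] A. Ostrowski and H. Schneider. Some theorems on the inertia of general matrices. *Journal of Mathematical Analysis and Applications*, 1962.

[15] I. Panageas, G. Piliouras, and X. Wang. First-order methods almost always avoid saddle points: The case of vanishing step-sizes. *NeurIPS*, 2019.

[16] D. Park, A. Kyrillidis, C. Caramanis, and S. Sanghavi. Non-square matrix sensing without spurious local minima via the Burer-Monteiro approach. *AISTATS*, 2017.

[17] R. Pemantle. Nonconvergence to unstable points in urn models and stochastic approximations. *Annals of Probability*, 1990.

[18] V. Tadić. Convergence and convergence rate of stochastic gradient search in the case of multiple and non-isolated extrema. *Stochastic Processes and their Applications*, 2015.

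[19] Y. Tang et al. Understanding self-predictive learning for reinforcement learning. *ICML*, 2023.

[20] Y. Tang and R. Munos. Towards a better understanding of representation dynamics under TD-learning. *ICML*, 2023.

[21] A. Touati and Y. Ollivier. Learning one representation to optimize all rewards. *NeurIPS*, 2021.

[22] A. Touati, J. Rapin, and Y. Ollivier. Does zero-shot reinforcement learning exist? *ICLR*, 2023.

[23] J. Tsitsiklis and B. Van Roy. An analysis of temporal-difference learning with function approximation. *IEEE Transactions on Automatic Control*, 1997.

[24] S. Tu, R. Boczar, M. Simchowitz, M. Soltanolkotabi, and B. Recht. Low-rank solutions of linear matrix equations via Procrustes flow. *ICML*, 2016.

[25] Z. Zhu, Q. Li, G. Tang, and M. Wakin. The global optimization geometry of low-rank matrix optimization. *IEEE Transactions on Information Theory*, 2021.
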